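\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\renewcommand{\theproblem}{\Alph{problem}}
\newcommand{\K}{\mathcal K}
\newcommand{\C}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\esssup}{ess\,sup}

\begin{document}
\title{Optimal response for Markov Hilbert--Schmidt integral operators: finite perturbations and multiple eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to perturb a mixing Markov operator with an $L^2$ kernel so as to obtain the largest increase in (i) the stationary expectation of an observable and (ii) the exponential mixing rate. Antown, Froyland and Galatolo solved these problems for infinitesimal perturbations supported where the kernel exceeds a positive cut-off and, in (ii), for one simple eigenvalue. We optimise over all stochastic kernels within $L^2$ distance $\delta$.

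In (i) we prove existence, uniqueness and a formula for the optimum when the optimal first-order response is positive and $\delta$ is below an explicit radius. For each $\delta<1$ a generic observable has a unique optimum, while for $\delta>1$ it has none. In (ii), assuming only that the unperturbed mixing rate is finite, we show that the best attainable rate has a positive, finite derivative at $\delta=0$. If the dominant eigenvalues are geometrically simple, with Jordan blocks allowed, the optimal direction is unique and is given by a finite-dimensional convex programme. If the kernel is positive and its only dominant eigenvalue is real and semisimple, we find the derivative in closed form from the singular values of the spectral projection. In that case the optimal direction is unique exactly when these singular values coincide.
\end{abstract}

\noindent[{\bf MSC2020}]: 37H30, 47A55, 49J50, 49J52, 60J05

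\section{Introduction}

The transfer operator of a random dynamical system determines both its long-run averages and the speed at which they are approached. Linear response theory describes how these quantities react, to first order, to a given perturbation. For the purposes of control one asks which perturbation of a given size has the greatest effect. In this paper we address that question for operators
\[
L_kf(x)=\int_0^1k(x,y)f(y)\,dy
\]
with a stochastic kernel $k\in L^2([0,1]^2)$. This class includes the annealed transfer operators of maps with additive noise of bounded density.

Linear response was established for uniformly hyperbolic systems in \cite{R} and for maps with additive noise in \cite{GG}; see \cite{Ba} for a survey. Optimal responses were computed for finite Markov chains in \cite{ADF}. Antown, Froyland and Galatolo \cite{AFG} then treated a mixing $L^2$ kernel $k_0$. Their Theorems 5.4 and 5.6 give the unique kernel perturbations of unit norm that are optimal for an expectation and for the modulus of an eigenvalue. These theorems have three restrictions. The perturbation is infinitesimal. It is supported in $\{k_0\ge l\}$ for a fixed $l>0$, so that no transition can be created. Finally, it acts on one simple eigenvalue, although the mixing rate is governed by all the \emph{dominant} eigenvalues, meaning those of largest modulus inside the unit disc.

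The theory has since been carried over to expanding and hyperbolic maps \cite{FG,GN}, stochastic differential equations \cite{DGJ,DFGJN}, entropy functionals \cite{SZC} and kernels learnt from data \cite{FGP}. These works also optimise a first-order response. Several eigenvalues are linearised simultaneously in the numerical method of \cite{FS}.

Related questions arise in optimisation. For discounted finite chains, Kumar et al.\ \cite{Ku} optimise over a norm ball of transition matrices and find a rank-one optimal perturbation. They assume that the ball is too small to meet the positivity constraint, which is never the case in $L^2([0,1]^2)$. Polyak \cite{Po} showed that regular smooth problems become convex on small balls. The variational analysis of the spectral abscissa and radius of a matrix was developed by Burke and Overton \cite{BO} and Burke and Eaton \cite{BE}; see \cite{GO} for the difficulties at eigenvalues with several Jordan blocks. Sun \cite{Su} expressed the worst-case condition numbers of a semisimple eigenvalue as geometric means of singular values of its spectral projection.

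The present work keeps the operators and the norm of \cite{AFG}, and optimises over \emph{all} stochastic kernels within distance $\delta$ of $k_0$. Two difficulties appear. The equation $L_kf=f$ is bilinear, so weak compactness no longer supplies a maximiser. Moreover, the spectral radius is not Lipschitz near a multiple eigenvalue, so a perturbation has to be corrected exactly while the kernel stays nonnegative. We do not consider the map perturbations also studied in \cite{AFG}.

The paper is organised as follows. In Section \ref{s:pert} we describe the valid perturbations of a stochastic kernel and their effect on the invariant density and the dominant eigenvalues. Section \ref{s:opt} states the two optimisation problems.

Section \ref{s:obs} treats expectations (Theorem \ref{t:obs}). If the optimal first-order response is positive, there is a unique optimal kernel for $\delta$ below an explicit radius, and we give formulae for it and for its derivative at $\delta=0$. For each $\delta<1$, existence and uniqueness hold for a residual set of observables. The threshold $1$ is sharp for every mixing $k_0$.

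Section \ref{s:mix} treats the mixing rate, assumed finite at $k_0$. Theorem \ref{t:mix} shows that the optimal rate has a linear response, whatever the Jordan structure of the dominant eigenvalues. Theorem \ref{t:simple} gives the unique optimal direction when they are geometrically simple. Theorem \ref{t:mult} finds all optimal directions for a positive kernel whose only dominant eigenvalue is real and semisimple, and shows that uniqueness can fail.

Section \ref{s:ex} contains examples. In one of them every perturbation allowed in \cite{AFG} has zero response, while the optimal response is positive. The four theorems are proved in the appendices.

\section{Response to perturbations of a stochastic kernel}\label{s:pert}

In this section we fix the setting and collect the response results that we need.

\subsection{Response of the invariant density}

Let $m$ be Lebesgue measure, $L^2=L^2([0,1],\mathbb R)$ and $V=\{g\in L^2:\int g\,dm=0\}$. We use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product of both functions and kernels. The constant function and the constant kernel equal to one are denoted by $\one$, and $(u\otimes f)(x,y)=u(x)f(y)$. For $k\in L^2([0,1]^2)$ the operator $L_k$ is compact, $\|L_k\|\le\|k\|$, and $\langle u,L_kf\rangle=\langle u\otimes f,k\rangle$.

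Let $\mathcal A$ and $V_{\ker}$ be the sets of $L^2$ kernels whose columns $k(\cdot,y)$ have integral $1$ and $0$, respectively, for a.e.\ $y$. The stochastic kernels form the closed convex set $\K=\{k\in\mathcal A:k\ge0\}$. Throughout the paper we fix $k_0\in\K$, write $L_0=L_{k_0}$, and make the mixing assumption of \cite{AFG}:
\begin{itemize}
\item[(A1)] $\|L_0^ng\|\to0$ as $n\to\infty$ for every $g\in V$.
\end{itemize}
We put $\K_\delta=\{k\in\K:\|k-k_0\|\le\delta\}$. For $k\in\mathcal A$ let $r_V(k)$ be the spectral radius of $L_k|_V$, so that $-\log r_V(k)$ is the mixing rate. By compactness and (A1), $r_0:=r_V(k_0)<1$.

We call $k\in\mathcal A$ \emph{regular} if $R_k=(\Id-L_k)^{-1}$ exists on $V$. This is an open condition. Put $\sigma=\|R_{k_0}\|^{-1}$. By the Neumann series, every $k\in\mathcal A$ with $\|k-k_0\|<\sigma$ is regular, and $\|R_k\|\le(\sigma-\|k-k_0\|)^{-1}$. The fixed functions of a regular $k$ are the multiples of $f_k=\one+R_k(L_k\one-\one)$.

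If $k\in\K$ and $L_kg=g$, then $L_k|g|\ge|g|$, and both sides have the same integral. Hence \emph{the fixed functions of a stochastic kernel form a lattice}. In particular $f_k$ is a probability density for regular $k\in\K$.

Given an observable $c\in L^2$ and a regular $k$, define
\[
\Phi(k)=\langle c,f_k\rangle,\qquad \tilde c=c-\int c\,dm,\qquad u_k=R_k^*\tilde c,
\]
where the adjoint is taken in $V$. Equivalently, $u_k$ is the zero-average solution of $u-L_k^*u=c-\Phi(k)$. We write $f_0,u_0$ for $f_{k_0},u_{k_0}$, and put $\kappa=16\|c\|\|f_0\|/\sigma^2$.

\begin{lemma}\label{l:grad}
The function $\Phi$ is Fr\'echet differentiable on the regular kernels, with gradient $G(k)=u_k\otimes f_k$. On $\K_{\sigma/2}$ the map $G$ is $\kappa$-Lipschitz and $\|G\|\le\kappa\sigma/4$.
\end{lemma}

\begin{proof}
Subtracting the fixed point equations gives the classical identity $f_{k'}-f_k=R_kL_{k'-k}f_{k'}$ (cf.\ \cite{Sc}). Thus $\Phi(k')-\Phi(k)=\langle u_k\otimes f_{k'},k'-k\rangle$, and the first claim follows from the continuity of $k\mapsto f_k$.

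On $\K_{\sigma/2}$ we have $\|R_k\|\le2/\sigma$. Hence $\|u_k\|\le2\|c\|/\sigma$, and the identity with $k'=k_0$ gives $\|f_k\|\le2\|f_0\|$. The same identity and the resolvent identity now give
\[
\|f_{k'}-f_k\|\le\frac{4\|f_0\|}{\sigma}\|k'-k\|,\qquad
\|u_{k'}-u_k\|\le\frac{4\|c\|}{\sigma^2}\|k'-k\|.
\]
These four bounds imply the remaining claims.
\end{proof}

\subsection{The cone of valid perturbations}

Define the closed convex cone
\[
\C=\{h\in V_{\ker}:h\ge0\text{ a.e.\ on }\{k_0=0\}\},\qquad\text{and let}\qquad \C_1=\{h\in\C:\|h\|\le1\}.
\]
Clearly $\K-k_0\subset\C$. The feasible set $P_l$ of \cite{AFG} consists of those $h\in\C_1$ that vanish on $\{k_0<l\}$. Let $\Pi_\K$ and $\Pi_\C$ be the nearest-point projections; both are $1$-Lipschitz. The next lemma shows that every element of $\C$ is the derivative of a family of stochastic kernels.

\begin{lemma}\label{l:cone}
If $h\in\C$, then $\Pi_\K(k_0+\delta h)=k_0+\delta h+o(\delta)$ as $\delta\downarrow0$.
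\end{lemma}

\begin{proof}
Let $h_N=\theta_N(y)h^+-\min(h^-,Nk_0)$, where
$\theta_N(y)=\int\min(h^-,Nk_0)\,dx\big/\int h^-\,dx$, with $0/0=1$. Then $h_N\in V_{\ker}$ and $h_N\ge-Nk_0$, so $k_0+\delta h_N\in\K$ for $\delta\le1/N$. For such $\delta$ the distance from $k_0+\delta h$ to $\K$ is at most $\delta\|h-h_N\|$. Since $h^-=0$ on $\{k_0=0\}$, we have $h_N\to h$ a.e. Also $|h_N|\le|h|$, so $\|h-h_N\|\to0$.
\end{proof}

Both projections act by thresholding, like the familiar projection onto a simplex.

\begin{lemma}\label{l:proj}
For $w\in L^2([0,1]^2)$,
\[
\Pi_\K w=(w-v(y))^+,\qquad
\Pi_\C w=\begin{cases}w-a(y)&\text{on }\{k_0>0\},\\ (w-a(y))^+&\text{on }\{k_0=0\},\end{cases}
\]
where $v(y)$ and $a(y)$ are the unique numbers for which the column at $y$ has integral $1$ and $0$, respectively.
\end{lemma}

\begin{proof}
The column integrals are continuous in the thresholds. The first decreases from $\infty$ to $0$, strictly while it is positive. The second decreases strictly from $\infty$ to $-\infty$, because $k_0(\cdot,y)>0$ on a set of positive measure. So $v$ and $a$ are well defined, and they are measurable by monotonicity and Fubini's theorem.

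Let $p$ be the proposed column and $p'$ any column satisfying the same constraints. Then $\int(w-p)(p'-p)\,dx$ equals $-\int(w-v)^-p'\,dx$ in the first case and $-\int_{\{k_0=0\}}(w-a)^-p'\,dx$ in the second. Both are nonpositive, so $p$ is the admissible column nearest to $w(\cdot,y)$. Comparison with $p'=\one$, respectively $p'=0$, shows that the proposed kernels are square integrable. Integration in $y$ finishes the proof.
\end{proof}

As $\C$ is a cone, $\langle w,h\rangle\le\langle\Pi_\C w,h\rangle$ for $h\in\C$, with equality at $h=\Pi_\C w$. Therefore
\begin{equation}\label{e:supp}
\max_{h\in\C_1}\langle w,h\rangle=\|\Pi_\C w\|.
\end{equation}
If this value is positive, every maximising sequence converges in norm to $h_*=\Pi_\C w/\|\Pi_\C w\|$, since $\|h-h_*\|^2\le2-2\langle w,h\rangle/\|\Pi_\C w\|$ on $\C_1$.

\subsection{Response of the dominant eigenvalues}

Suppose that $r_0>0$. The dominant eigenvalues are the eigenvalues of $L_0|_V$ of modulus $r_0$. Their joint spectral projection $P:V\to V$ is real and has finite rank $n$. Choose a real basis $e_1,\dots,e_n$ of $E=PV$, and write $P=\sum_ie_i\langle\hat e_i,\cdot\rangle$ with $\hat e_i\in V$. We identify operators on $E$ with matrices, and write $|\cdot|$ for the Frobenius norm and $r(\cdot)$ for the spectral radius. Put $\Lambda=L_0|_E$ and, for $h\in V_{\ker}$,
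\[
M(h)=PL_h|_E,\qquad\text{that is,}\qquad M(h)_{ij}=\langle\hat e_i\otimes e_j,h\rangle .
\]
Since $L_\one$ vanishes on $V$, we have $M(\one-k_0)=-\Lambda$. We first recall the standard reduction to finite dimensions \cite{Ka}.

\begin{lemma}\label{l:red}
On a neighbourhood of $k_0$ in $\mathcal A$ there is an analytic map $k\mapsto\Lambda(k)\in\mathbb R^{n\times n}$ such that $r_V(k)=r(\Lambda(k))$ and $\Lambda(k_0+h)=\Lambda+M(h)+O(\|h\|^2)$.
\end{lemma}

\begin{proof}
Take a circle centred at $0$ that separates the dominant eigenvalues from the rest of the spectrum of $L_0|_V$. For $k$ near $k_0$, the spectral projection $P^k$ of $L_k|_V$ for the exterior of this circle is real, analytic in $k$, and maps $E$ isomorphically onto its range. Define $\Lambda(k)$ by $L_kP^k|_E=P^k\Lambda(k)$. Then $r_V(k)=r(\Lambda(k))$ and $\Lambda(k)=(PP^k|_E)^{-1}PL_kP^k|_E$. Differentiating $(P^k)^2=P^k$ at $k_0$ gives $P\dot PP=0$. As $P$ commutes with $L_0|_V$, the derivative of $\Lambda(k)$ at $k_0$ is $h\mapsto PL_h|_E$.
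\end{proof}

The next lemma transfers bounds from matrices back to stochastic kernels without any loss. Its last step uses the fact, familiar from PageRank \cite{HK}, that averaging with the constant kernel rescales the spectrum on $V$.

\begin{lemma}\label{l:real}
There is a linear map $S:\mathbb R^{n\times n}\to V_{\ker}\cap L^\infty$ with $M(SZ)=Z$. Furthermore, let $h\in\C$ and let $M_\delta$ be real matrices with $M_\delta\to M(h)$ as $\delta\downarrow0$. Then for small $\delta$ there are $k_\delta\in\K$ with
\[
k_\delta=k_0+\delta h+o(\delta),\qquad r_V(k_\delta)\le r(\Lambda+\delta M_\delta).
\]
\end{lemma}

\begin{proof}
The map $M$ is onto, since the matrices $M(e_i\otimes\hat e_j)$ are the matrix units. Bounded kernels are dense in $V_{\ker}$: truncate and subtract the column averages. Their image under $M$ is a dense subspace of $\mathbb R^{n\times n}$, hence all of it. This gives $S$.

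Let $k'_\delta=\Pi_\K(k_0+\delta h)$ and
\[
F_\delta(Z)=Z+\Lambda+\delta M_\delta-\Lambda(k'_\delta+SZ).
\]
By Lemmas \ref{l:cone} and \ref{l:red}, $F_\delta(0)=o(\delta)$. Since $MS=\Id$, the derivative of $F_\delta$ has norm at most $1/2$ for small $\delta$ and $|Z|$. So $F_\delta$ has a fixed point $Z_\delta$ with $|Z_\delta|\le2|F_\delta(0)|$. The kernel $k''_\delta=k'_\delta+SZ_\delta\in\mathcal A$ satisfies $\Lambda(k''_\delta)=\Lambda+\delta M_\delta$ and $k''_\delta\ge-t_\delta$, where $t_\delta=\|SZ_\delta\|_\infty=o(\delta)$. Now $k_\delta=(k''_\delta+t_\delta\one)/(1+t_\delta)$ is stochastic, and $r_V(k_\delta)=r_V(k''_\delta)/(1+t_\delta)$.
\end{proof}

\section{Optimal response: the problems at finite amplitude}\label{s:opt}

In this section we state two general optimisation facts and then formulate our problems.

\subsection{Existence and uniqueness on small balls}

The following is an elementary version, with a convex constraint, of Polyak's principle \cite{Po}.

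\begin{proposition}\label{p:ball}
Let $\Psi$ be continuous on $\K_{\bar\delta}$, and suppose that $\Theta=\Psi-\frac b2\|\cdot-k_0\|^2$ is concave for some $b>0$. Then the set of maximisers of $\Theta$ on $\K_{\bar\delta}$ is nonempty and closed; let $d$ be its distance from $k_0$. For $0<\delta<d$, the functions $\Psi$ and $\Theta$ have the same unique maximiser $k_\delta$ on $\K_\delta$, and $\|k_\delta-k_0\|=\delta$.
\end{proposition}

\begin{proof}
A continuous concave function is weakly upper semicontinuous, so $\Theta$ attains its maximum on $\K_{\bar\delta}$ and on $\K_\delta$. A maximiser on $\K_\delta$ at distance less than $\delta$ from $k_0$ would be a local, hence global, maximiser on $\K_{\bar\delta}$. This is impossible as $\delta<d$. So the convex set of maximisers on $\K_\delta$ lies in a sphere, and is a single point $k_\delta$. For any other $k\in\K_\delta$ we get $\Psi(k)<\Theta(k_\delta)+b\delta^2/2=\Psi(k_\delta)$.
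\end{proof}

We also use the multiplier rule for convex programmes \cite[\S8.3]{Lu}, in the following form.
\begin{itemize}
\item[(LM)] Let $\Theta$ be concave on a convex set $X\ni k_0$, let $\delta>0$, and let $k$ maximise $\Theta$ on $\{k'\in X:\|k'-k_0\|\le\delta\}$. Then $k$ maximises $\Theta-\frac\mu2\|\cdot-k_0\|^2$ on $X$ for some $\mu\ge0$.
\end{itemize}

\subsection{Optimising expectations and the rate of mixing}

A kernel far from $k_0$ may have several invariant densities, so our first problem is posed for pairs. For $\delta<\sigma$ it amounts to maximising $\Phi$ on $\K_\delta$.

\begin{problem}\label{A}
Given $c\in L^2$ and $\delta>0$, maximise $\langle c,f\rangle$ over all pairs $(k,f)$ such that $k\in\K_\delta$ and $f\in L^2$ is a probability density with $L_kf=f$.
\end{problem}

\begin{problem}\label{B}
Given $\delta>0$, minimise $r_V(k)$ over $k\in\K_\delta$.
\end{problem}

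Let $r_\delta$ be the infimum in Problem \ref{B}. A family $k_\delta\in\K_\delta$ is \emph{asymptotically optimal} if $r_V(k_\delta)=r_\delta+o(\delta)$ as $\delta\downarrow0$. If such a family has the form $k_0+\delta\dot k+o(\delta)$, we call $\dot k$ an \emph{optimal direction}.

\section{Formulae for the optimal perturbations}

\subsection{Maximising an expectation}\label{s:obs}

The optimal kernels will be described by the equations
\begin{equation}\label{e:opt}
k(x,y)=\big(k_0(x,y)+\tau\,u_k(x)f_k(y)-v(y)\big)^+,\qquad\|k-k_0\|=\delta,
\end{equation}
where $\tau>0$ and $v(y)$ normalises the column at $y$. By Lemma \ref{l:proj}, the first equation says that $k=\Pi_\K(k_0+\tau G(k))$. Recall that a set is residual if it contains a countable intersection of dense open sets.

\begin{theorem}\label{t:obs}
Let $k_0\in\K$ satisfy (A1).
\begin{itemize}
\item[(I)] Let $c\in L^2$ and suppose that $\gamma:=\|\Pi_\C(u_0\otimes f_0)\|>0$. This holds whenever $c$ is not a.e.\ constant on $\{f_0>0\}$. Then
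\[
\delta_*:=\tfrac12\big\|\Pi_\K(k_0+\kappa^{-1}u_0\otimes f_0)-k_0\big\|>0,
\]
and for $0<\delta<\delta_*$ Problem \ref{A} has exactly one solution. Its kernel $k_\delta$ satisfies \eqref{e:opt} with some $\tau<1/\kappa$, and is the limit of the iteration $k\mapsto\Pi_\K(k_0+\tau G(k))$ started at $k_0$. As $\delta\downarrow0$, we have $\Phi(k_\delta)=\Phi(k_0)+\gamma\delta+o(\delta)$ and $k_\delta=k_0+\delta\dot k+o(\delta)$, where
\begin{equation}\label{e:kdot}
\dot k(x,y)=\frac{f_0(y)}{\gamma}\times\begin{cases}u_0(x)-a(y)&k_0(x,y)>0,\\ (u_0(x)-a(y))^+&k_0(x,y)=0,\end{cases}
\end{equation}
and $a(y)$ is the unique number for which the last factor has zero integral in $x$.
\item[(II)] For each $0<\delta<1$ there is a residual set of $c\in L^2$ for which Problem \ref{A} has exactly one solution. If in addition $\delta<\sigma$, or $f_0>0$ a.e., then its kernel is regular and satisfies \eqref{e:opt}.
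\item[(III)] For $\delta>1$ and every $c\in L^2$, the supremum in Problem \ref{A} is $\esssup c$. For a residual set of $c$ it is not attained.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix \ref{a:obs}.
\end{proof}

The hypotheses of \cite[Theorem 5.4]{AFG} give a positive response on $P_l\subset\C_1$. By \eqref{e:supp}, $\gamma$ is at least that response, so part (I) applies whenever their theorem does. If $k_0\ge l$, then \eqref{e:kdot} is their formula, which thus describes the derivative of the exact optimiser.

\begin{remark}
The radius in (I) must depend on $c$, and (II) does not extend to all nonconstant $c$. Let $k_0=\one$ and $c=\one_A$, where $(1+\delta^2)^{-1}<m(A)<1$. Then every kernel $\one_B(x)/m(B)$ with $B\subset A$ and $m(B)\ge(1+\delta^2)^{-1}$ lies in $\K_\delta$ and is optimal.
\end{remark}

We leave open the case $\delta=1$, and whether a maximiser exists for every $c$ when $\delta<1$. When the positivity constraint is inactive, the solution can be written in terms of unperturbed data alone. Its rank-one form has a finite-state counterpart in \cite{Ku}.

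\begin{proposition}
Let $0<\delta<\sigma$ and let $c$ be nonconstant. On $V$ put $N=\Id-L_0$ and $H=N^*N-\delta^2\Id$, and let $p=f_0-\one$. Define
\[
g=\delta^2H^{-1}p+\delta\left(\frac{\|f_0\|^2+\delta^2\langle p,H^{-1}p\rangle}{\langle\tilde c,H^{-1}\tilde c\rangle}\right)^{1/2}H^{-1}\tilde c,\qquad
f=f_0+g,\qquad k=k_0+\frac{Ng\otimes f}{\|f\|^2}.
\]
If $k\ge0$, then $(k,f)$ is the unique solution of Problem \ref{A}. This is the case for all small $\delta$ if $c$, $k_0$ and $1/k_0$ are essentially bounded.
\end{proposition}

\begin{proof}
Note that $H\ge\sigma^2-\delta^2>0$. A feasible pair $(k',f_0+g')$ satisfies $Ng'=L_{k'-k_0}(f_0+g')$. Hence $\|Ng'\|\le\delta\|f_0+g'\|$, which is equivalent to
\[
\|H^{1/2}(g'-\delta^2H^{-1}p)\|^2\le\delta^2\|f_0\|^2+\delta^4\langle p,H^{-1}p\rangle .
\]
The unique maximiser of $\langle\tilde c,\cdot\rangle$ on this ellipsoid is $g$, and it lies on the boundary. So $\|k-k_0\|=\delta$ and $L_kf=f$, and $(k,f)$ is feasible and optimal if $k\ge0$. Any optimal $k'$ satisfies $L_{k'-k_0}f=Ng$. The unique solution of least norm of this linear equation is $k'-k_0=Ng\otimes f/\|f\|^2$, so $k'=k$.

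Under the last hypotheses, $f_0\in L^\infty$ and $H=(1-\delta^2)\Id-K$ with $K:V\to L^\infty$ bounded. Thus $H^{-1}=(1-\delta^2)^{-1}(\Id+KH^{-1})$ is bounded on $V\cap L^\infty$, uniformly for small $\delta$. It follows that $\|k-k_0\|_\infty=O(\delta)$.
\end{proof}

\subsection{Maximising the mixing rate}\label{s:mix}

For a real $n\times n$ matrix $M$, consider the subderivative
\[
D(M)=\liminf_{t\downarrow0,\ M'\to M}\ \frac1t\log\frac{r(\Lambda+tM')}{r_0},
\]
where $M'$ ranges over real matrices. An eigenvalue with a Jordan block of size $j$ can move by order $\delta^{1/j}$. Nevertheless, the optimal mixing rate always responds linearly.

\begin{theorem}\label{t:mix}
Let $k_0\in\K$ satisfy (A1) and let $r_0>0$. Then the limit below exists, and
\[
\beta:=\lim_{\delta\downarrow0}\frac1\delta\log\frac{r_0}{r_\delta}=-\min_{h\in\C_1}D(M(h))\in(0,\infty).
\]
The optimal directions are exactly the minimisers, and they have norm one. For every asymptotically optimal family, the $L^2$ distance from $(k_\delta-k_0)/\delta$ to the set of optimal directions tends to zero.
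\end{theorem}

We solve this minimisation in two cases. Let $\lambda_1,\dots,\lambda_J$ be the distinct eigenvalues of $\Lambda$, with algebraic multiplicities $n_j$ and spectral projections $P_j\in\mathbb C^{n\times n}$. The matrices $Z_j=\log\big(\Id+(\Lambda/\lambda_j-\Id)P_j\big)$ are given by finite series and are nilpotent. Put $Q_{j,0}=\Lambda^{-1}P_j$ and $Q_{j,q}=\Lambda^{-1}Z_j^q$ for $q\ge1$. Let $\mathcal B$ be the polyhedron of real matrices
\[
B=\Re\sum_{j=1}^J\Big(\frac{\theta_j}{n_j}Q_{j,0}+\sum_{q=1}^{n_j-1}\xi_{j,q}Q_{j,q}\Big),\qquad
\theta_j\ge0,\quad\sum_j\theta_j=1,\quad\xi_{j,q}\in\mathbb C,\quad\Re\xi_{j,1}\ge0.
\]
Define the kernel $E_B=\sum_{i,j}B_{ji}\,\hat e_i\otimes e_j$, so that $\langle E_B,h\rangle=\tr(BM(h))$.

\begin{theorem}\label{t:simple}
In the setting of Theorem \ref{t:mix}, suppose that every dominant eigenvalue is geometrically simple. Then the convex function $B\mapsto\|\Pi_\C(-E_B)\|$ attains its minimum on $\mathcal B$, and this minimum is $\beta$. The optimal direction is unique and equals
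\[
\dot k=\beta^{-1}\,\Pi_\C(-E_{B_*})
\]
for any minimiser $B_*$, with $\Pi_\C$ given by Lemma \ref{l:proj}.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{t:mix} and \ref{t:simple}]
See Appendices \ref{a:mix} and \ref{a:simple}.
\end{proof}

Suppose that the dominant eigenvalues are algebraically simple and consist of one real number or one conjugate pair. Then $\mathcal B$ is a point and $E_B$ is the gradient of $\log|\lambda_1|$, so for $k_0\ge l$ we recover \cite[Theorem 5.6]{AFG}. That theorem is stated for a geometrically simple eigenvalue. However, it normalises the left and right eigenvectors to have inner product one, which is impossible for a nontrivial Jordan block. In the absence of such blocks we also obtain exact optimisers.

\begin{corollary}
If $r_0>0$ and all dominant eigenvalues are algebraically simple, then Problem \ref{B} has a unique solution $k_\delta$ for all small $\delta$, and $k_\delta=k_0+\delta\dot k+o(\delta)$ with $\dot k$ as in Theorem \ref{t:simple}.
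\end{corollary}

\begin{proof}
Near $k_0$, the function $\Psi=-\log r_V$ is the minimum of the finitely many analytic functions $-\log|\lambda_j(k)|$. Hence $\Theta$ in Proposition \ref{p:ball} is concave for suitable $\bar\delta$ and $b$. Since $\Psi((1-t)k_0+t\one)=\Psi(k_0)-\log(1-t)$, the point $k_0$ does not maximise $\Theta$, and so $d>0$. Now apply Proposition \ref{p:ball} and the two theorems.
\end{proof}

Our last theorem concerns an eigenvalue with several eigenvectors.

\begin{theorem}\label{t:mult}
In the setting of Theorem \ref{t:mix}, suppose that $k_0>0$ a.e.\ and that the only dominant eigenvalue $\lambda$ is real and semisimple, of multiplicity $n$. Let $P=\sum_{i=1}^ns_ie_i\langle w_i,\cdot\rangle$ be a singular value decomposition of $P:V\to V$. Put $\Sigma=\mathrm{diag}(s_1,\dots,s_n)$ and $\bar s=(s_1\cdots s_n)^{1/n}$. Then
\[
\beta=\frac{\bar s}{|\lambda|\sqrt n},
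\]
and the optimal directions are exactly the kernels
\begin{equation}\label{e:mult}
\dot k=-\frac{\sgn\lambda}{\sqrt n}\sum_{i,j}O_{ij}\,w_i\otimes e_j,
\end{equation}
where $O$ is an orthogonal matrix such that $\bar s$ is the only eigenvalue of $\Sigma O$. The optimal direction is unique if and only if $s_1=\dots=s_n$. Otherwise $M(\dot k)$ is non-diagonalisable for every optimal direction.
\end{theorem}

\begin{proof}
See Appendix \ref{a:mult}.
\end{proof}

The number $\bar s$ is the last of Sun's condition numbers \cite{Su}, which bound how far the split eigenvalues can move, in any direction, under a perturbation of given operator norm. Here all of them must move towards the origin and the kernel must remain stochastic. In the cases not covered by Theorems \ref{t:simple} and \ref{t:mult}, we have only the variational formula of Theorem \ref{t:mix}.

\section{Applications and examples}\label{s:ex}

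In this section we compute three examples exactly. Let $\phi_1,\phi_2,\phi_3$ be the first three Rademacher functions; they take the values $\pm1$ and are orthonormal in $V$.

\subsection{A response that requires new transitions}

Let $k_0=\one+\phi_1\otimes\phi_2$. This describes the doubling map followed by uniform resampling within each half of the interval. We have $L_0^2|_V=0$ and $f_0=\one$. For $c=\phi_1-\phi_2$ one finds $u_0=\phi_1$, which is constant on the support of each column of $k_0$. Thus every perturbation in $P_l$ has zero response, for every $l>0$. In contrast, \eqref{e:kdot} gives $\gamma=1/\sqrt2$ and $\dot k=\sqrt2\,\phi_1\otimes\one_{\{\phi_2=-1\}}$.

\subsection{Diffusion on the circle}

Let $k_0(x,y)=\rho(x-y)$, where $\rho$ is a centred wrapped Gaussian density of period one. The dominant eigenvalue is the first Fourier coefficient $\lambda>0$ of $\rho$. It is double, so \cite[Theorem 5.6]{AFG} does not apply. As $P$ is orthogonal, Theorem \ref{t:mult} gives $\beta=1/(\sqrt2\lambda)$ and the unique optimal direction $-\sqrt2\cos2\pi(x-y)$.

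\subsection{Two optimal directions}

For $a>0$ and $0<\lambda<1/(2+a)$, let
\[
k_0=\one+\lambda\big(\phi_1\otimes(\phi_1+a\phi_3)+\phi_2\otimes\phi_2\big)>0.
\]
Then $L_0|_V=\lambda P$, with $s_1=\sqrt{1+a^2}$ and $s_2=1$. So $\beta=(1+a^2)^{1/4}/(\sqrt2\lambda)$. There are exactly two optimal directions: $O$ is a rotation through $\pm\theta$, where $\cos\theta=2\bar s/(s_1+s_2)$.

One might instead shift the eigenvalue rigidly, choosing $h\in\C_1$ with $M(h)=-t\lambda\,\Id$. Since $|M(h)_{22}|\le1$, this improves the rate by at most $\delta/\lambda$ to first order. The optimal directions are therefore better by a factor that is unbounded as $a\to\infty$.

\appendix

\section{Proof of Theorem \ref{t:obs}}\label{a:obs}

We begin with a way of improving a feasible pair that does not require regularity.

\begin{lemma}\label{l:imp}
Let $k\in\K$, let $f\in L^2$ be an invariant density of $k$, and suppose that $c$ is not a.e.\ constant on $\{f>0\}$. Then there are $\alpha>0$ and kernels $k^t\in\K$, $0<t<1$, with invariant densities $f^t\in L^2$, such that $\|k^t-k\|=O(t)$ and $\langle c,f^t\rangle=\langle c,f\rangle+\alpha t$.
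\end{lemma}

\begin{proof}
Let $A=\{c>\langle c,f\rangle\}$, $p=\int_Af\,dm>0$ and $g=f\one_A/p$. Then $\alpha=\langle c,g-f\rangle>0$. Put
\[
f^t=(1-t)f+tg,\qquad\theta=\frac{t\,\one_A}{p(1-t)+t},\qquad k^t(x,y)=(1-\theta(y))k(x,y)+\theta(y)g(x).
\]
We have $\theta f^t=tg$ and $(1-\theta)f^t=(1-t)f$, so $L_{k^t}f^t=f^t$. Since $0\le\theta\le\min(1,t/p)$, the other claims follow.
\end{proof}

If $k$ is regular, so is $k^t$ for small $t$. Lemma \ref{l:grad} then gives
\begin{equation}\label{e:imp}
\langle G(k),k^t-k\rangle=\alpha t+o(t)>0\qquad\text{for small }t.
\end{equation}

\begin{proof}[Proof of part (I)]
If $c$ is not constant on $\{f_0>0\}$, then \eqref{e:imp} at $k_0$ and \eqref{e:supp} give $\gamma>0$. Assume from now on that $\gamma>0$, and write $F_\tau(k)=\Pi_\K(k_0+\tau G(k))$. By Lemma \ref{l:grad}, for $\tau\le1/\kappa$ this map sends $\K_{\sigma/2}$ into $\K_{\sigma/4}$ and is $\tau\kappa$-Lipschitz. In particular $\delta_*\le\sigma/8$. If $\delta_*=0$, then $\langle G(k_0),k-k_0\rangle\le0$ on $\K$, and Lemma \ref{l:cone} gives $\gamma=0$. Hence $\delta_*>0$.

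We shall use the following observation twice. Suppose that $k$ maximises $\Phi-\frac1{2\tau}\|\cdot-k_0\|^2$ on $\K_{\sigma/2}$ and $\|k-k_0\|<\sigma/2$. Differentiating along the segment from $k$ to any $k'\in\K$ gives $\langle k_0+\tau G(k)-k,k'-k\rangle\le0$. That is, $k=F_\tau(k)$.

\emph{Existence and uniqueness.} By Lemma \ref{l:grad}, $\Theta=\Phi-\frac\kappa2\|\cdot-k_0\|^2$ is concave on $\K_{\sigma/2}$. Let $k$ be a maximiser. Either $\|k-k_0\|=\sigma/2>\delta_*$, or $k=F_{1/\kappa}(k)$ and then
\[
2\delta_*\le\|F_{1/\kappa}(k_0)-F_{1/\kappa}(k)\|+\|k-k_0\|\le2\|k-k_0\|.
\]
So $d\ge\delta_*$ in Proposition \ref{p:ball}. This yields the unique maximiser $k_\delta$, with $\|k_\delta-k_0\|=\delta$.

\emph{The formula.} By (LM), $k_\delta$ maximises $\Theta-\frac\mu2\|\cdot-k_0\|^2$ on $\K_{\sigma/2}$. Here $\mu>0$, because $\delta<d$. Hence $k_\delta=F_\tau(k_\delta)$ with $\tau=1/(\kappa+\mu)$. This is \eqref{e:opt}, and $F_\tau$ is a contraction of $\K_{\sigma/2}$.

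\emph{The limit $\delta\downarrow0$.} Put $\dot k=\Pi_\C G(k_0)/\gamma$, which is \eqref{e:kdot} by Lemma \ref{l:proj}. Let $h_\delta=(k_\delta-k_0)/\delta\in\C_1$. Comparing $k_\delta$ with $\Pi_\K(k_0+\delta\dot k)\in\K_\delta$ and using Lemma \ref{l:cone}, we get
\[
\gamma\delta+o(\delta)\le\Phi(k_\delta)-\Phi(k_0)=\delta\langle G(k_0),h_\delta\rangle+O(\delta^2)\le\gamma\delta+O(\delta^2).
\]
So $\langle G(k_0),h_\delta\rangle\to\gamma$, and $h_\delta\to\dot k$ by the remark after \eqref{e:supp}.
\end{proof}

\begin{proof}[Proof of part (II)]
\emph{The attainable densities.} Let $\mathcal R$ be the set of densities occurring in feasible pairs. Choose $b$ with $\|(k_0-b)^+\|\le(1-\delta)/2$. For a feasible pair,
\[
\|f\|\le\|L_{\min(k_0,b)}f\|+\|L_{(k_0-b)^+}f\|+\|L_{k-k_0}f\|\le b+\tfrac{1+\delta}2\|f\|.
\]
So $\mathcal R$ is bounded. It is also norm closed. Indeed, let $(k_i,f_i)$ be feasible with $f_i\to f$ in norm. Along a subsequence $k_i$ converges weakly to some $k\in\K_\delta$. The identity $\langle w\otimes f_i,k_i\rangle=\langle w,f_i\rangle$ then passes to the limit for each $w\in L^2$.

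\emph{The residual set.} The function $\psi(c)=\sup_{f\in\mathcal R}\langle c,f\rangle$ is convex and Lipschitz. A continuous convex function on a separable Hilbert space is Fr\'echet differentiable on a residual set, by the theorem of Asplund and Lindenstrauss \cite[Chapter 2]{Ph}. Call this set $\mathcal O_1$.

Let $\mathcal O_2$ be the set of $c$ whose level sets are all null. Its complement is the union of the sets $X_N=\{c:m(\{c=t\})\ge1/N\text{ for some }t\}$. Suppose that $c_i\to c$ and $m(\{c_i=t_i\})\ge1/N$. The $t_i$ are bounded, and any limit point $t$ satisfies $m(\{|c-t|\le\varepsilon\})\ge1/N$ for all $\varepsilon>0$. So $X_N$ is closed. It contains no nonconstant polynomial, so it is nowhere dense. Thus $\mathcal O_2$ is residual. Fix $c\in\mathcal O_1\cap\mathcal O_2$.

\emph{The optimal density.} We use \v Smulyan's argument. Let $f=\nabla\psi(c)$ and let $f_i\in\mathcal R$ be a maximising sequence. For $\|w\|=t$,
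\[
\langle w,f_i-f\rangle\le\big(\psi(c+w)-\psi(c)-\langle w,f\rangle\big)+\big(\psi(c)-\langle c,f_i\rangle\big).
\]
The first bracket is $o(t)$ uniformly in $w$. Take the supremum over $w$, let $i\to\infty$, divide by $t$ and let $t\to0$. This gives $f_i\to f$. Hence $f\in\mathcal R$, and $f$ is the unique optimal density.

\emph{The optimal kernel.} The optimal kernels form the convex set $\{k\in\K_\delta:L_kf=f\}$. By Lemma \ref{l:imp}, each of them has $\|k-k_0\|=\delta$. So there is only one, which we call $k$. Replacing the columns of $k$ over $\{f=0\}$ by those of $k_0$ keeps $f$ invariant and does not increase $\|k-k_0\|$. By uniqueness, $k(\cdot,y)=k_0(\cdot,y)$ for a.e.\ $y\in\{f=0\}$.

\emph{Regularity.} This is automatic if $\delta<\sigma$, so suppose that $f_0>0$ a.e. Let $g\in L^2$ be an invariant density of $k$. By the lattice property, $g\one_{\{f=0\}}=\lim_{t\to\infty}(g-tf)^+$ is fixed by $L_k$. By the previous paragraph it is fixed by $L_0$. It is therefore a multiple of $f_0$ that vanishes on $\{f>0\}$, and so it is zero.

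If $g\ne f$, then $(f-g)^+$ and $\min(f,g)$ are nonzero, nonnegative fixed functions with sum $f$. So $f$ is a proper convex combination of their normalisations, which lie in $\mathcal R$. Both must be optimal, hence equal to $f$. Then $g<f$ a.e.\ on $\{f>0\}$, contradicting $\int g\,dm=1$.

Thus $f$ is the only invariant density of $k$ in $L^2$. The positive and negative parts of a nonzero fixed function in $V$ would give two. So $\Id-L_k$ is injective on $V$, and $k$ is regular by the Fredholm alternative.

\emph{The formula.} Now $k$ is a local maximiser of $\Phi$ on the convex set $\K_\delta$, so it maximises $\langle G(k),\cdot\rangle$ there. By (LM) it maximises $\langle G(k),\cdot\rangle-\frac\mu2\|\cdot-k_0\|^2$ on $\K$, and $\mu>0$ by \eqref{e:imp}. Hence $k=\Pi_\K(k_0+G(k)/\mu)$.
\end{proof}

\begin{proof}[Proof of part (III)]
Let $b<\esssup c$, and let $B\subset\{c>b\}$ have positive measure. Put $f=\one_B/m(B)$. Define $k(\cdot,y)=f$ for $y\in B$, and $k(\cdot,y)=k_0(\cdot,y)$ otherwise. Then $L_kf=f$, $\langle c,f\rangle>b$, and
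\[
\|k-k_0\|\le1+\|k_0\one_{[0,1]\times B}\|\le\delta
\]
if $m(B)$ is small enough. So the supremum is $\esssup c$. For $c\in\mathcal O_2$ no density attains this value.
\end{proof}

\section{Proof of Theorem \ref{t:mix}}\label{a:mix}

\begin{proof}
\emph{The minimum.} By its definition, $D$ is lower semicontinuous and positively homogeneous. Since $r(A)\ge|\det A|^{1/n}$, with equality at $A=\Lambda$, we have $D(M)\ge\tr(\Lambda^{-1}M)/n$. The set $\C_1$ is weakly compact and $h\mapsto M(h)$ is weakly continuous. So $D\circ M$ attains its minimum on $\C_1$; call it $-\beta'$, where $\beta'<\infty$. We have $\one-k_0\in\C$ and $D(M(\one-k_0))=D(-\Lambda)\le-1$. Therefore $\beta'>0$, and by homogeneity every minimiser has norm one.

\emph{Lower bound.} Let $\delta_i\downarrow0$ and $k_i\in\K_{\delta_i}$. Along a subsequence, $h_i=(k_i-k_0)/\delta_i$ converges weakly to some $h\in\C_1$. By Lemma \ref{l:red}, $\Lambda(k_i)=\Lambda+\delta_iM_i$ with $M_i\to M(h)$. Along this subsequence,
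\begin{equation}\label{e:low}
\liminf_{i\to\infty}\frac1{\delta_i}\log\frac{r_V(k_i)}{r_0}\ge D(M(h))\ge-\beta'.
\end{equation}
It follows that $\log(r_\delta/r_0)\ge-\beta'\delta+o(\delta)$.

\emph{Upper bound.} Let $h$ be a minimiser. For $\varepsilon>0$, let $I_\varepsilon$ be the set of $t>0$ for which there is a real matrix $M'$ with
\[
|M'-M(h)|<\varepsilon,\qquad r(\Lambda+tM')\le r_0\big(1-(\beta'-\varepsilon)t\big).
\]
By the Tarski--Seidenberg theorem \cite[Chapter 2]{BCR}, $I_\varepsilon$ is semialgebraic, and so is a finite union of points and intervals. It accumulates at $0$ because $D(M(h))=-\beta'$. Hence it contains an interval $(0,t_\varepsilon)$. Letting $\varepsilon$ tend to zero slowly with $\delta$, we obtain $M_\delta\to M(h)$ with $r(\Lambda+\delta M_\delta)\le r_0(1-\beta'\delta+o(\delta))$.

Lemma \ref{l:real} gives stochastic kernels $k_\delta=k_0+\delta h+o(\delta)$ for which $r_V(k_\delta)$ obeys the same bound. Choose a nondecreasing function $\omega\ge0$, tending to $0$ at $0$, with $\|k_\delta-k_0\|\le\delta(1+\omega(\delta))$. Then $k_{\delta/(1+\omega(\delta))}$ lies in $\K_\delta$ and has the same expansion and bound. So the limit $\beta$ exists and equals $\beta'$, and $h$ is an optimal direction.

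\emph{Convergence.} If the $k_i$ are taken from an asymptotically optimal family, then equality holds throughout \eqref{e:low}. So the weak limit $h$ is a minimiser. Since $\|h_i\|\le1=\|h\|$, the convergence is in norm. This proves the last assertion, and shows that every optimal direction is a minimiser.
\end{proof}

\section{Proof of Theorem \ref{t:simple}}\label{a:simple}

For complex perturbations, the subderivative in the next lemma follows from \cite{BO,BE}. We need real perturbations, and include a proof. Write $b_{j,q}(M)=\tr(Q_{j,q}M)$, which vanishes for $q\ge n_j$.

\begin{lemma}\label{l:D}
Suppose that all $\lambda_j$ are geometrically simple. If
\begin{equation}\label{e:cond}
b_{j,1}(M)\in(-\infty,0]\quad\text{and}\quad b_{j,q}(M)=0\qquad\text{for all }j\text{ and all }q\ge2,
\end{equation}
then $D(M)=\max_j\Re b_{j,0}(M)/n_j$. Otherwise $D(M)=+\infty$. Equivalently, $D(M)=\sup_{B\in\mathcal B}\tr(BM)$.
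\end{lemma}

\begin{proof}
For $A$ near $\Lambda$, let $\mathcal Z_j(A)$ be the multiset of principal logarithms $z=\log(\mu/\lambda_j)$, where $\mu$ runs over the $n_j$ eigenvalues of $A$ near $\lambda_j$. Then $\log(r(A)/r_0)$ is the largest real part of any of these numbers.

Put $\pi_{j,q}(A)=\sum_{z\in\mathcal Z_j(A)}z^{q+1}$. This equals $\tr\varphi(A)$, where $\varphi=\log(\cdot/\lambda_j)^{q+1}$ near $\lambda_j$ and $\varphi=0$ near the other eigenvalues. So it is analytic, with derivative $M\mapsto\tr(\varphi'(\Lambda)M)$ at $\Lambda$. That is,
\begin{equation}\label{e:pow}
\pi_{j,q}(\Lambda+tM)=(q+1)\,t\,b_{j,q}(M)+O(t^2),
\end{equation}
locally uniformly in $M$.

\emph{Necessary conditions.} Suppose that $D(M)<\infty$, and work along a sequence $(t,M')$ realising the lower limit. Every $z\in\mathcal Z_j$ satisfies $\Re z\le tD(M)+o(t)$, and $\sum\Re z=t\Re b_{j,0}+o(t)$. So $D(M)\ge\Re b_{j,0}/n_j$, and every $\Re z$ is $O(t)$.

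The real part of \eqref{e:pow} for $q=1$ now gives $\sum(\Im z)^2=-2t\Re b_{j,1}+o(t)$. Hence $\Re b_{j,1}\le0$ and $z=O(t^{1/2})$. It follows that $\Im\pi_{j,1}$ and all $\pi_{j,q}$ with $q\ge2$ are $O(t^{3/2})$. By \eqref{e:pow}, this proves \eqref{e:cond}.

\emph{Sufficient conditions.} Define $\bar\jmath$ by $\lambda_{\bar\jmath}=\overline{\lambda_j}$. The map $\pi=(\pi_{j,q})_{0\le q<n_j}$ sends real matrices into the real vector space $W$ of arrays with $w_{\bar\jmath,q}=\overline{w_{j,q}}$. By geometric simplicity $Z_j$ has nilpotency index $n_j$, so the matrices $Q_{j,q}$, $0\le q<n_j$, are linearly independent. Thus every $w\in W$ is the image of a complex matrix under the derivative of $\pi$ at $\Lambda$. Since $Q_{\bar\jmath,q}=\overline{Q_{j,q}}$, the real part of that matrix has the same image. Hence $\pi:\mathbb R^{n\times n}\to W$ is a submersion at $\Lambda$.

Assume \eqref{e:cond}. For each $j$ take $n_j$ copies of $tb_{j,0}/n_j$. If $n_j\ge2$, add $\mathrm i\sqrt{-tb_{j,1}}$ to one copy and subtract it from another. The power sums of these multisets form an element of $W$ which, by \eqref{e:pow}, differs from $\pi(\Lambda+tM)$ by $O(t^{3/2})$. As $\pi$ is a submersion, this element equals $\pi(\Lambda+tM_t)$ for real matrices $M_t=M+O(t^{1/2})$. By Newton's identities, $\mathcal Z_j(\Lambda+tM_t)$ is the prescribed multiset. Therefore $D(M)\le\max_j\Re b_{j,0}/n_j$.

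Finally, the supremum over the $\xi_{j,q}$ in the definition of $\mathcal B$ contributes $0$ if \eqref{e:cond} holds and $+\infty$ otherwise. This gives the last formula.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:simple}]
The form $\langle-E_B,h\rangle$ is bilinear and continuous, $\mathcal B$ is convex, and $\C_1$ is convex and weakly compact. By Lemma \ref{l:D}, Sion's minimax theorem \cite{Si} and \eqref{e:supp},
\[
\beta=\max_{h\in\C_1}\inf_{B\in\mathcal B}\langle-E_B,h\rangle=\inf_{B\in\mathcal B}\|\Pi_\C(-E_B)\|.
\]
By \eqref{e:supp} again, the last function of $B$ is convex and continuous.

\emph{Existence of $B_*$.} Choose $\varepsilon>0$ such that $\|SZ\|_\infty\le1$ whenever $|Z|\le\varepsilon$. For such $Z$, the kernel $h=\one-k_0+SZ$ lies in $\C$, and $M(h)=Z-\Lambda$. Every $B\in\mathcal B$ has $\tr(B\Lambda)=1$. Taking $Z=-\varepsilon B^{\top}/|B|$, we find
\[
\|\Pi_\C(-E_B)\|\ge\frac{1+\varepsilon|B|}{\|\one-k_0\|+1}.
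\]
So the function is coercive on the closed set $\mathcal B$, and attains its minimum.

\emph{Uniqueness of the direction.} An optimal direction $h$ satisfies
\[
\langle-E_{B_*},h\rangle\ge-D(M(h))=\beta=\|\Pi_\C(-E_{B_*})\|.
\]
As $\beta>0$, the maximiser in \eqref{e:supp} is unique, and so $h=\Pi_\C(-E_{B_*})/\beta$.
\end{proof}

\section{Proof of Theorem \ref{t:mult}}\label{a:mult}

\begin{proof}
Here $\C=V_{\ker}$ and $\Lambda=\lambda\Id$. By continuity of eigenvalues, $D(M)$ is the maximum of $\Re(\mu/\lambda)$ over the eigenvalues $\mu$ of $M$. In the basis $(e_i)$ we have $\hat e_i=s_iw_i$. So $M(h)=\Sigma Y$, where $Y_{ij}=\langle w_i\otimes e_j,h\rangle$. The kernels $w_i\otimes e_j$ are orthonormal in $V_{\ker}$. Hence $|Y|\le\|h\|$, with equality exactly when $h=\sum Y_{ij}\,w_i\otimes e_j$.

\emph{Upper bound.} Let $h\in\C_1$ with $D(M(h))=-t<0$. Every eigenvalue of $\Sigma Y$ has modulus at least $t|\lambda|$. The arithmetic--geometric mean inequality for the squared singular values of $Y$ gives
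\[
t|\lambda|\le|\det(\Sigma Y)|^{1/n}\le\bar s\,\frac{|Y|}{\sqrt n}\le\frac{\bar s}{\sqrt n}.
\]
Equality holds throughout exactly when every eigenvalue of $\Sigma Y$ is $-t\lambda$ and $\sqrt n\,Y$ is orthogonal. This says that $h$ has the form \eqref{e:mult}.

\emph{Attainment.} We need one orthogonal $O$ such that $\bar s$ is the only eigenvalue of $\Sigma O$. This is a case of Horn's theorem \cite{Ho}, known as the geometric mean decomposition \cite{JHL}; we recall the argument. If $A$ is real and $|\det A|=\bar s^{\,n}$, then $\bar s$ lies between the extreme singular values of $A$. So there is a unit vector $x$ such that $Ax$ has length $\bar s$. In orthonormal bases beginning with $x$ and $Ax/\bar s$, the matrix $A$ is block upper triangular, with corner entry $\bar s$ and a remaining block of determinant $\pm\bar s^{\,n-1}$. By induction, $\Sigma=URW^{\top}$ with $U,W$ orthogonal and $R$ upper triangular with constant diagonal $\bar s$. Then $O=WU^{\top}$ gives $\Sigma O=URU^{\top}$. Theorem \ref{t:mix} now yields the value of $\beta$ and the list of optimal directions.

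\emph{Uniqueness.} If $\Sigma=\bar s\,\Id$, then $O$ is orthogonal with sole eigenvalue $1$, so $O=\Id$. Conversely, if $O$ is admissible, so is $XOX$ for every diagonal matrix $X$ with entries $\pm1$. Uniqueness therefore forces $O$ to be diagonal, and then $s_i=\bar s$ for all $i$. Finally, if $\Sigma O$ is diagonalisable, it equals $\bar s\,\Id$, and again all $s_i$ equal $\bar s$.
\end{proof}

\end{document}
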